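# Bregman projections for linear equations: strong convergence and the geometry of the data space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method which solves a consistent linear equation $Ax=h$, $A:X\to Y$, by Bregman projections onto half spaces determined by the residuals. Let $Y$ be infinite dimensional and uniformly smooth. We show that the method converges strongly for all uniformly convex and smooth $X$ and all bounded $A$ if and only if $Y$ is a Hilbert space. For every other such $Y$ it can fail to converge even weakly, with $A$ nuclear and $X$ a uniformly convex and uniformly smooth renorming of $\ell^2$. We also show that the algorithm of Butnariu, Iusem and Resmerita for first kind integral equations converges strongly in $L^p$, $1<p<\infty$, but need not converge weakly under its original hypotheses.

**Keywords:** Bregman projection, Uniformly convex Banach space, Duality mapping, First kind equation, Characterization of Hilbert space.

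## 1 Introduction

Let $X$ be a uniformly convex and smooth Banach space (all spaces are real), and let $f(x)=\|x\|^r$ with $r\in(1,\infty)$. The *Bregman distance* of $f$ is

$$D_f(x,x')=f(x)-f(x')-\langle f'(x'),x-x'\rangle ,$$

and the *Bregman projection* of $x'$ onto a closed convex set minimizes $D_f(\cdot,x')$ over that set. Butnariu, Iusem and Resmerita proved that $f$ is totally convex and deduced two facts [4, Corollary 1]. The sets $\{x:D_f(z,x)\le\alpha\}$ are bounded, and $f$ is *sequentially consistent*: if $\{x^k\}$ is bounded and $D_f(z^k,x^k)\to0$, then $\|z^k-x^k\|\to0$.

Let $Y$ be a Banach space, called the *data space*, let $A:X\to Y$ be bounded and linear, and let $h\in A(X)$. Given $x^k$, put $y^k=Ax^k-h$. If $y^k=0$, set $x^{k+1}=x^k$. Otherwise choose $\zeta^k\in Y^*$ with $\|\zeta^k\|=1$ and $\langle\zeta^k,y^k\rangle=\|y^k\|$, and let $x^{k+1}$ be the Bregman projection of $x^k$ onto

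$$\{x\in X:\langle\zeta^k,Ax-h\rangle\le\theta\|y^k\|\}.\tag{1}$$

Here $\theta\in[0,1)$ is fixed. By [4, Theorem 2], the new iterate is characterized by

$$f'(x^{k+1})=f'(x^k)-s_kA^*\zeta^k,\qquad s_k>0,\qquad\langle\zeta^k,y^{k+1}\rangle=\theta\|y^k\|.\tag{2}$$

We call the case $\theta=0$ the *projection method*. It requires no knowledge of $\|A\|$ or of the moduli of $X$.

With $Y=L^1$ and $\zeta^k=\operatorname{sign}y^k$, this is the algorithm proposed in [4, Section 4] for integral equations of the first kind. Its weak accumulation points were shown there to be solutions, and weak convergence was proved when $f'$ is sequentially weakly-to-weak\* continuous. The authors asked whether less would suffice. They also reported that their experiments in $L^p$ pointed to strong convergence, for which they had no proof.

The approach was developed further in [5]. Schöpfer, Louis and Schuster [13] obtained strong convergence after replacing the projections by steps computed from the modulus of smoothness of $X^*$. The projection method itself is the one-direction case of sequential subspace optimization [14]. For that scheme, strong convergence has been proved under additional hypotheses, such as extra search directions (see [9]), or convexity of power type together with bounded step parameters [15, Theorem 4.5]. A related procedure, the dual greedy algorithm, was shown by Ganichev and Kalton [7, 8] to converge under a geometric condition which holds in $L^p$, $1<p<\infty$.

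We show that the norm of the data space decides whether the method works in every $X$. Among infinite dimensional uniformly smooth data spaces, the projection method always converges strongly in the Hilbert spaces, and it can fail to converge weakly in each of the others. Section 2 states this theorem and proves the convergence results. Sections 3 and 4 construct the divergent sequences. Section 5 treats the data spaces $L^q[0,1]$, $1\le q\le\infty$, and answers the two questions of [4].

## 2 Convergence and the geometry of the data space

Our main result is the following.

**Theorem 1.** *Let $Y$ be an infinite dimensional uniformly smooth Banach space and let $r\in(1,\infty)$. The following statements are equivalent:*

*(i) The norm of $Y$ is induced by an inner product;*

*(ii) The projection method converges strongly for every uniformly convex and smooth $X$, every bounded $A:X\to Y$, every $h\in A(X)$ and every $x^0$;*

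*(iii) The projection method for $Ax=0$ converges weakly for every uniformly convex and uniformly smooth $X$ isomorphic to $\ell^2$, every nuclear $A:X\to Y$ and every $x^0$.*

Clearly (ii) implies (iii). That (iii) implies (i) is proved in Sections 3 and 4. The remaining implication is the first case of the next theorem.

**Theorem 2.** *Let $X$ be uniformly convex and smooth, $Y$ a Banach space, $A:X\to Y$ bounded and $h\in A(X)$. Suppose that one of the following holds:*

*(i) $Y$ is a Hilbert space;*

*(ii) There is $C$ with $D_f(x,x')\le CD_f(x',x)$ for all $x,x'\in X$;*

*(iii) $\theta>0$.*

*Then the sequence (2) converges strongly to the Bregman projection $z$ of $x^0$ onto $\{x:Ax=h\}$.*

In case (i) we apply to the multipliers a Fejér type estimate of the kind used for steepest descent in [3]. The summation argument in the other cases is essentially that of [7, 8]. Inexact steps related to (iii) were studied in finite dimensions in [11].

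**Proof.** Write $\xi^k=f'(x^k)=\xi^0+A^*\lambda^k$, where $\lambda^k=-\sum_{j<k}s_j\zeta^j$ and $s_j=0$ if $y^j=0$. From (2),

$$D_f(z,x^k)-D_f(z,x^{k+1})=D_f(x^{k+1},x^k)+\theta s_k\|y^k\|.\tag{3}$$

Hence $\{x^k\}$ and $\{\xi^k\}$ are bounded and $\|x^{k+1}-x^k\|\to0$. Since $(1-\theta)\|y^k\|=\langle\zeta^k,A(x^k-x^{k+1})\rangle$, we get $y^k\to0$. Moreover,

$$(1-\theta)s_k\|y^k\|=\langle\xi^k-\xi^{k+1},x^k-x^{k+1}\rangle=D_f(x^k,x^{k+1})+D_f(x^{k+1},x^k),\tag{4}$$

and the middle term tends to zero.

By sequential consistency it suffices to prove that $d=\lim D_f(z,x^k)$ is zero. Suppose that $d>0$. The functional $f'(z)-\xi^0$ annihilates $\ker A$, so by reflexivity it lies in the norm closure of $A^*(Y^*)$. Also $\langle\xi^k-f'(z),x^k-z\rangle\ge D_f(z,x^k)\ge d$. Choosing $A^*\lambda$ close enough to $f'(z)-\xi^0$, we obtain

$$\langle\lambda^k-\lambda,y^k\rangle\ge d/2\quad\text{for all }k.\tag{5}$$

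Since $y^k\to0$, we reach a contradiction once $\{\lambda^k\}$ is shown to be bounded.

In case (i), $\zeta^k=y^k/\|y^k\|$, and so

$$\|\lambda^{k+1}-\lambda\|^2=\|\lambda^k-\lambda\|^2-\frac{s_k}{\|y^k\|}\Big(2\langle\lambda^k-\lambda,y^k\rangle-s_k\|y^k\|\Big).$$

By (4) and (5) the bracket is eventually positive. Thus $\{\lambda^k\}$ is bounded.

In cases (ii) and (iii), (3) and (4) give $\sum s_k\|y^k\|<\infty$. Put $\sigma_k=\|\lambda\|+\sum_{j<k}s_j$. By (5), $\sigma_k\|y^k\|\ge d/2$. Therefore $\sum\log(\sigma_{k+1}/\sigma_k)\le\sum s_k/\sigma_k<\infty$, and $\{\lambda^k\}$ is again bounded. ∎

**Remark.** If $A$ has closed range, then $\xi^k-f'(z)$ is the image under $A^*$ of a bounded sequence, and $d=0$ follows at once. So Theorem 1 needs $Y$ to be infinite dimensional.

## 3 Constructing cycles of residuals

In this section $Y$ is infinite dimensional, uniformly smooth and not a Hilbert space. On any smooth space, $J$ denotes the derivative of $\frac12\|\cdot\|^2$. On $Y$ it is uniformly continuous on bounded sets.

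We look for periodic motions of the multipliers whose net displacement is annihilated by their own residuals. Consider nonzero vectors $y_a$ and *steps* $d_a=s_aJy_a$, $s_a>0$, both periodic in $a\in\mathbb Z$ with period $m\ge6$. Put

$$u_0=0,\qquad u_{a+1}=u_a-d_a,\qquad v=d_0+\dots+d_{m-1},\qquad u_*=u_m+\tfrac12d_{m-2}.$$

We call this family a *cycle* with *drift* $v$ and *margin* $\mu$ if

$$\langle d_{a-1},y_a\rangle=0\quad\text{and}\quad\langle v,y_a\rangle=0\quad\text{for all }a,\tag{6}$$

$$\langle u_a-u_b,y_a\rangle>0\quad\text{whenever }b\not\equiv a,\,a-1\pmod m,\tag{7}$$

$$\mu:=\min_a\langle u_a-u_*,y_a\rangle>0.\tag{8}$$

By (6), these are finitely many conditions. Multiplying all the $y_a$, or all the $d_a$, by a positive number gives another cycle and multiplies $\mu$ by that number. In a Hilbert space every drift is zero.

Let $N\subset V$ be finite dimensional subspaces of $Y$. We say that $N$ *controls* $V$ if the restrictions of the functionals $Jy$, $y\in N$, span $V^*$.

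Let $E$ be a Euclidean space. A smooth norm on $V\oplus E$ is *rotational* if it extends the norms of $V$ and $E$, and $\|x+e\|$ depends only on $x$ and $|e|$. In that case the $E$-part of $J(x+e)$ is a nonnegative multiple of $e$. Its $V$-part depends only on $x$ and $|e|$, and is odd in $x$. In particular, $Je=e$.

**Lemma 1.** *Suppose that $N\ne\{0\}$ controls $V$. There is a finite dimensional Euclidean space $E$ such that every rotational norm on $V\oplus E$ admits a cycle with vectors in $N\oplus E$ and the following properties. Its drift is zero, its steps span $(V\oplus E)^*$, its margin is at least $10$, and*

$$|\langle u_b-u_*,x\rangle|\le1\quad\text{for all }b,\text{ whenever }x\text{ is the }V\text{-component of some }y_a.\tag{9}$$

**Proof.** Take a symmetric set of unit vectors $n_0,\dots,n_{\nu-1}\in N$ whose images under $J$ span $V^*$. Let $M=3\nu$, and let $E\subset\mathbb R^M$ consist of the vectors with coordinate sum zero. With the unit vectors $\mathbf 1_j$ indexed modulo $M$, put

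$$c_j=\mathbf 1_{j-1}-\mathbf 1_j,\qquad g_j=\mathbf 1_{j-1}+\mathbf 1_j+\mathbf 1_{j+1}-3\cdot\mathbf 1_{j+2}.$$

Then $g_j$ is orthogonal to $c_j$ and $c_{j+1}$, $|g_j|^2=12$ and $(g_j,g_{j+1})=-1$. Define

$$\begin{array}{lll}
p_j=\varepsilon(n_l+\eta g_j),&q_j=J(n_l+\eta g_j),&\text{if }j=3l,\\
p_j=g_j-\varepsilon n_l,&q_j=Jp_j,&\text{if }j=3l+1,\\
p_j=g_j,&q_j=g_j,&\text{if }j=3l+2.
\end{array}$$

Fix $\eta\in(0,\frac12)$ so small that the $V$-parts of the $q_{3l}$ span $V^*$, that $\langle q_{3l},n_l\rangle>0$, and that the $E$-part of $q_{3l}$ is $\kappa_lg_{3l}$ with $0\le\kappa_l\le1$. As $\varepsilon\to0$ we have:

| $j$ | $\langle q_{j-1},p_j\rangle$ | $\langle q_j+q_{j+1},p_j\rangle$ |
|---|---|---|
| $3l$ | $-\varepsilon\eta$ | $\ge\varepsilon(1-\eta+o(1))$ |
| $3l+1$ | $-\kappa_l-\varepsilon\langle q_{3l},n_l\rangle$ | $11+o(1)$ |
| $3l+2$ | $-1+o(1)$ | $\ge11$ |

Fix a small $\varepsilon>0$, so that the first of these two quantities is always negative and the second is always positive.

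By symmetry, the $V$-parts of the $q_j$ sum to zero. Hence $\sum q_j+\sum\beta_jc_j=0$ for some numbers $\beta_j$. For large $L$, put $m=2M$ and

$$y_{2j}=c_j,\qquad d_{2j}=(L+\beta_j)c_j,\qquad y_{2j+1}=p_j,\qquad d_{2j+1}=q_j.$$

The drift is zero, (6) holds, and the steps span $(V\oplus E)^*$.

As $L\to\infty$, both $u_{2j+1}$ and $u_{2j+2}$ equal $L(\mathbf 1_j-\mathbf 1_{-1})+O(1)$. So the left side of (7) tends to $+\infty$, except when $a=2j+1$ and $b\equiv2j-1,\,2j+2,\,2j+3,\,2j+4$. In these cases it equals, respectively,

$$-\langle q_{j-1},p_j\rangle,\quad\langle q_j,p_j\rangle,\quad\langle q_j,p_j\rangle,\quad\langle q_j+q_{j+1},p_j\rangle ,$$

all of which are positive.

Similarly, $u_*=\frac L2(\mathbf 1_{-2}-\mathbf 1_{-1})+O(1)$. Thus $\langle u_a-u_*,y_a\rangle\to+\infty$, except for $a\equiv m-1$ and $a\equiv m-3$, where the values are $12$ and nearly $11$. This gives $\mu\ge10$.

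Finally, the $V$-components of the $y_a$ have norm at most $\varepsilon$, while the $V$-parts of the $u_b$ and of $u_*$ are bounded independently of $L$ and of small $\varepsilon$. So (9) holds if $\varepsilon$ was chosen small enough. ∎

We call this cycle the *model* and denote it by $(\bar y_a,\bar s_aJ\bar y_a)$. Write $U=V\oplus E$ and $N'=N\oplus E$. A linear map $P:U\to Y$ is a *$\delta$-isometry* if $\big|\|Pu\|-\|u\|\big|\le\delta\|u\|$ for all $u$.

**Lemma 2.** *Fix a model and $\varepsilon>0$. If $\delta$ is small enough, the following hold for every $\delta$-isometry $P:U\to Y$ and every $R\in P(U)$ with $\|R\|\le\delta$.*

*(i) There are $m$-periodic $y_a\in R+P(N')$ with $\|y_a-P\bar y_a\|\le\varepsilon$ and $\langle Jy_{a-1},y_a\rangle=0$, such that the restrictions of the $Jy_a$ span $P(U)^*$.*

*(ii) If $\varphi\in P(U)^*$ vanishes on $R$ and on $P(N')$, there are $\Theta>0$ and $s_a$, with $|s_a-\Theta\bar s_a|\le\varepsilon\Theta$, such that $(y_a,s_aJy_a)$ is a cycle of margin at least $9\Theta$ whose drift agrees with $\varphi$ on $P(U)$.*

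*(iii) If $d\in Y^*$ and $x\in Y\setminus\{0\}$ satisfy $\|d\|=1$ and $\langle d,x\rangle\ge\|x\|/2$, there is $z\in R+P(E)+\mathbb Rx$, within $\varepsilon$ of $P(E)$, such that*

$$4\max\|y_a\|\le\|z\|\le6\max\|y_a\|,\qquad\langle d,z\rangle=0,\qquad\langle Jz,y_a\rangle=0\ \text{ for }a=0\text{ or }a=2.$$

The vectors $y_a$ do not depend on $\varphi$. This will be essential below.

**Proof.** If $\delta\to0$ and $\|y-Pu\|\to0$, then $(Jy)\circ P\to Ju$. Indeed, every cluster point has norm at most $\|u\|$ and takes the value $\|u\|^2$ at $u$, and $U$ is smooth.

(i) For odd $a$ put $y_a=R+P\bar y_a$. For $a=2j$ choose $e\in E$ with $(e,g_{j-1})=0$ and $(e,g_j)>0$. Consider

$$y(\alpha)=R+P\big(c_j+\alpha e+\beta(\alpha)p_{j-1}\big),\qquad|\alpha|\le1,$$

where the affine function $\beta$ is determined by $\langle Jy_{a-1},y(\alpha)\rangle=0$. As $\delta\to0$, $\beta$ tends uniformly to zero. For fixed $\alpha\ne0$, the number $\langle Jy(\alpha),y_{a+1}\rangle$ therefore tends to $\alpha\langle e,p_j\rangle$, which has the sign of $\alpha$. Hence it vanishes at some $\alpha$, which can be taken arbitrarily small when $\delta$ is small. Let $y_a$ be the corresponding $y(\alpha)$. All the functionals $(Jy_a)\circ P$ are then close to $J\bar y_a$, so they span $U^*$.

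(ii) The map $s\mapsto\sum s_a(Jy_a)\circ P$ is a small perturbation of a linear surjection which vanishes at $\bar s$. For large $\Theta$ it thus takes the value $(\varphi\circ P)/\Theta$ at a point close to $\bar s$. Multiply this point by $\Theta$. Then (6) holds exactly, and (7) and the bound on the margin follow by continuity.

(iii) Choose a unit vector $e_0\in P(\operatorname{span}\{c_0,c_1\})\cap\ker d$. Since $\langle Je_0,e_0\rangle=1$, the number $|\langle Je_0,y_a\rangle|$ exceeds an absolute positive constant for $a=0$ or $a=2$. Join $e_0$ to $-e_0$ by a path $e(t)$ of unit vectors in $P(E)\cap\ker d$. With $K=5\max\|y_a\|$, put

$$z(t)=Ke(t)+R-\frac{\langle d,R\rangle}{\langle d,x\rangle}\,x.$$

Then $\langle d,z(t)\rangle=0$ and $\|z(t)-Ke(t)\|\le3\delta$. For small $\delta$, $\langle Jz(t),y_a\rangle$ has opposite signs at the ends of the path, so it vanishes somewhere. ∎

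We next arrange infinitely many cycles so that the drift of each acts in a prescribed way on the others. A *profile* is a function $B=-\Psi'$, with $\Psi$ in the Sobolev space $H^3(\mathbb R)$, such that $B'(0)>0$ and $tB(t)\ge0$, the latter inequality being strict for $0<|t|<1$. For $i,l\ge1$ put

$$t_i=\log i,\qquad B_{il}=(t_{l+1}-t_l)B(t_l-t_i).$$

Then, for some $c>0$,

$$B_{il}\ge0\ \text{ if }l\ge i,\qquad B_{il}\le0\ \text{ if }l\le i,\qquad B_{i+1,i}\le-c\,i^{-2}.\tag{10}$$

**Proposition 1.** *There are a profile $B$, cycles $\mathcal C_i$ in $Y$ with drifts $v_i$, and vectors $z_i\in Y$ $(i\ge1)$ with the following properties. Here $S_i$ consists of $z_i$ and the vectors of $\mathcal C_i$, and the symbols $y_a,d_a,u_b,u_*,m,\mu$ refer to $\mathcal C_i$.*

*(a) $\langle v_l,y\rangle=B_{il}$ for all $i,l$ and all $y\in S_i$.*

*(b) $\sum_{y\in S_i}\|y\|=O(i^{-3})$, and some linear combination $\pi_i$ of the $d_a$ equals $1$ on $S_i$.*

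*(c) $\|z_i\|\ge4\max\|y_a\|$, $\ \langle Jz_i,y_{a_i}\rangle=0$ for some $a_i\in\{0,2\}$, and $\langle d_{m-1},z_{i+1}\rangle=0$.*

*(d) $|\langle u_b-u_*,y\rangle|\le\mu/4$ for $0\le b\le m$ and $y\in S_{i+1}$.*

**Proof.** We begin with a dichotomy.

**Claim 1.** *Let $V_0\subset Y$ be finite dimensional and let $Y'\subset Y$ be closed and of finite codimension. Then at least one of the following holds.*

*(α) There are a finite dimensional $Q\subset Y'$ and $w\in Y'\setminus Q$ such that the restrictions of the functionals $Jy$, $y\in V_0+Q$, span $(Q\oplus\mathbb Rw)^*$.*

*(β) $Y'$ is a Hilbert space and, for $x\in V_0$ and $y\in Y'$, $\|x+y\|$ depends only on $x$ and $\|y\|$.*

Suppose that (α) fails. For finite dimensional $Q\subset Y'$, let $\Phi$ be the span of the restrictions to $Y'$ of the $Jy$, $y\in V_0+Q$. The restriction map $\Phi\to Q^*$ is onto, since $\langle Jy,y\rangle>0$ for $y\ne0$. It is also injective: a nonzero $\varphi\in\Phi$ vanishing on $Q$ would give (α) with any $w$ outside its kernel.

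Thus $Y'$ is the direct sum of $Q$ and the common kernel of $\Phi$. The associated projection onto $Q$ is contractive, because $\Phi$ contains the norming functionals of the vectors of $Q$. By Kakutani's theorem [10], a normed space of dimension at least three in which every plane is the range of a contractive projection is an inner product space. Hence $Y'$ is a Hilbert space.

Taking $Q=\mathbb Ry$ now shows that the gradient on $Y'$ of $y\mapsto\|x+y\|^2$ is parallel to $y$. This function is therefore constant on spheres, and the claim follows.

In both cases below, $S_i$ is obtained from Lemma 2(i) and (iii) and then multiplied by a number $\rho_i>0$. We write $R_i=\rho_iR$. In Lemma 2(iii) we use

$$d=Jy_{m-1}/\|y_{m-1}\|,\qquad x=y_{m-1}-R_{i-1},$$

where $y_{m-1}$ belongs to $\mathcal C_{i-1}$. This pair is admissible because $\delta$ is small. For $i=1$ we use any nonzero $x\in N$ and its norming functional. These choices give (c).

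*Case 1. For some $V_0$, alternative (β) fails for every $Y'$.* Take a smooth odd profile $B$ supported in $[-1,1]$.

Suppose that $V_0\subset N$, that $N$ controls $V$, and that $F\subset Y^*$ is finite. Let $Y'$ be the common kernel of $F$ and of finitely many functionals $Jy$, $y\in N$, which span $V^*$. Then $Y'\cap V=\{0\}$. We can enlarge $(N,V)$ by vectors of $Y'$ in two ways.

First, by (α), we can pass to $(N\oplus Q,\ V\oplus Q\oplus\mathbb Rw)$. Control is preserved, because the old spanning functionals vanish on the new summands.

Second, for the space $E$ of Lemma 1, there is a rotational norm on $V\oplus E$ which admits, for every $\delta$, a $\delta$-isometry $P$ with $P|_V=\mathrm{id}$ and $P(E)\subset Y'$. To see this we use two results from [12]. By Dvoretzky's theorem, $Y'$ has almost Euclidean subspaces of every finite dimension. By Milman's theorem, a given number of functions with a given Lipschitz constant on a sphere of sufficiently high dimension are all nearly constant on a subsphere of prescribed dimension.

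Apply these results to the functions $e\mapsto\|x+e\|$, with $x$ in finer and finer nets of larger and larger balls of $V$. A subsequence of the resulting norms on $V\oplus E$ converges locally uniformly. The limit depends only on $x$ and $|e|$. It is therefore at least $\max(\|x\|,|e|)$, so it is a norm, and it inherits uniform smoothness from $Y$. This proves the assertion. For small $\delta$ we can now pass to $(P(N'),P(U))$, and control is preserved by Lemma 2(i) with $R=0$.

Let $I_n=\{i:n\le t_i<n+1\}$ and start from $N=V=V_0$. At stage $n=0,1,\dots$, let $F$ consist of all functionals $Jy_a$ of the earlier stages. Perform the first enlargement once for each $i\in I_{n+1}$ (for each $i\in I_0\cup I_1$ if $n=0$), calling the new vector $w_i$. Then perform the second enlargement, with $\delta$ given by Lemma 2 for $\varepsilon=1$. The resulting pair satisfies

$$V_n=N_n\oplus\operatorname{span}\{w_i:t_i<n+2\},$$

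with the $w_i$ independent modulo $N_n$.

For $i\in I_n$, in increasing order, construct $S_i\subset R_i+N_n$, taking for $R$ a small nonzero multiple of $w_i$. Whatever $\varphi$ is used later in Lemma 2(ii), the cycle $\mathcal C_i$ will satisfy $\sum\|d_a\|\le K_n\mu/\rho_i$, with $K_n$ independent of $\varphi$. So (d) and the estimate in (b) hold if each $\rho_i$ is chosen small enough in its turn. The functional $\pi_i$ exists because the $Jy_a$ span $V_n^*$ and $R_i\notin N_n$.

When all stages are complete, we choose the steps. For $l\in I_n$ use Lemma 2(ii) with $\varphi=0$ on $N_n$ and $\varphi(R_i)=B_{il}$ for $t_i<n+2$. This is allowed since $B_{ll}=0$. The drift $v_l$ annihilates all vectors added after stage $n$, and $B_{il}=0$ for $t_i\ge n+2$. Hence (a) holds.

*Case 2. For every $V_0$, alternative (β) holds for some $Y'$.* Since $Y$ is not a Hilbert space, Claim 1 with $V_0=\{0\}$ and $Y'=Y$ gives a subspace $N$ which controls some $V=N\oplus\mathbb Rw$. Let $H$ satisfy (β) for $V_0=V$. Then $V\cap H=\{0\}$, since $\|x+x\|=\|x-x\|$ for $x\in V\cap H$.

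Choose mutually orthogonal subspaces $H_0,E_1,E_2,\dots$ of $H$, with $H_0$ closed and infinite dimensional and each $E_i$ a copy of $E$. All the spaces $V\oplus E_i$ carry the same rotational norm, so we use a single model.

Choose $\gamma>4$ with $(\gamma-4)^{-2}+(\gamma+4)^{-2}=2/15$, and put

$$\psi(t)=e^{-|t|}+|t|e^{-\gamma|t|},\qquad B(t)=e^{3t}\big(e^t\psi(t)-1\big).$$

Both functions are $C^2$, and $B'(0)=1$. For $t>0$ we have $B(t)=te^{(4-\gamma)t}>0$. For $t<0$ we have $B(t)=e^{5t}+|t|e^{(4+\gamma)t}-e^{3t}<0$. The choice of $\gamma$ gives $\int B=0$, so $B$ is a profile.

The Fourier transform of $\psi$ is

$$\frac{2\big(\gamma^4+\gamma^2+(3\gamma^2-1)\omega^2\big)}{(1+\omega^2)(\gamma^2+\omega^2)^2}>0.$$

Hence, for any $\alpha>0$, there are $h_i\in H_0$ with $(h_i,h_l)=\alpha^2(il)^{-1}\psi(t_l-t_i)$.

Let $P_i$ be the identity on $N$, map $E$ isometrically onto $E_i$, and send $w$ to $w+h_i$. Fix a small $\varepsilon$, and then small $\alpha,\sigma>0$. Lemma 2 applies for every $i$ with $P=P_i$, $R=\sigma(w+h_i)$ and $\varphi=0$. Take $\rho_i=i^{-3}$. Then $S_i\subset R_i+N+E_i+E_{i-1}$, where $E_0=\{0\}$.

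By (β), the restriction of each $Jy_a$ to $H$ is a nonnegative multiple of the $H$-component of $y_a$, and it is nonzero for $a=0$. So the steps of $\mathcal C_l$ vanish on $E_i$ for $i\ne l$. Together with Lemma 2(i), this yields (b).

Moreover, $v_l$ vanishes on $N$, on every $E_i$ and on $w+h_l$. On $H_0$ it equals $\Lambda_l(h_l,\cdot)$ with $\Lambda_l>0$. For $y\in S_i$ we obtain

$$\langle v_l,y\rangle=\sigma i^{-3}\Lambda_l\big((h_l,h_i)-|h_l|^2\big)=\sigma\alpha^2\Lambda_ll^{-5}B(t_l-t_i).$$

Rescaling the steps of each $\mathcal C_l$, and with them its $\Theta$, gives (a).

It remains to check (d). Place the model in $V\oplus E_i$ and compute its steps with the duality mapping of $Y$. These steps vanish on $E_{i+1}$. For small $\varepsilon$ they are close to the $d_a/\Theta$, uniformly in $i$. The vectors of $(i+1)^3S_{i+1}$ are uniformly bounded. Each is within $\varepsilon$ of some $x+e$, where $e\in E_{i+1}$ and $x$ is zero or the $V$-component of a model vector. If $\varepsilon$ was chosen small enough, (9) gives

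$$|\langle u_b-u_*,y\rangle|\le2\Theta(i+1)^{-3}\qquad(y\in S_{i+1}).$$

Since $\mu\ge9\Theta i^{-3}$, (d) follows. ∎

## 4 Constructing a divergent sequence

We keep the objects of Proposition 1. We run each cycle many times with short steps, and then build a norm which fits the resulting path. Fitting a convex function to a prescribed trajectory is a known source of counterexamples; see [2] for planar ones.

**Lemma 3.** *There are sequences $y^k\in S_{i(k)}$, $\lambda^k\in Y^*$, $\vartheta_k\in[0,1]$ and $G_k$, where $i(k)$ is nondecreasing and takes every positive integer value, and $G_k$ decreases strictly to $0$, such that:*

*(i) $\lambda^k-\lambda^{k+1}$ is a positive multiple of $Jy^k$, and $\langle Jy^k,y^{k+1}\rangle=0$;*

*(ii) $\langle\lambda^j-\lambda^k,y^k\rangle\le G_j-G_k$ for all $j,k$;*

*(iii) $\chi^k:=\lambda^k+\sum_{l<i(k)}v_l+\vartheta_kv_{i(k)}$ converges in norm.*

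**Proof.** We construct one block for each $i$, omitting the index $i$ where possible.

Let $\gamma>0$ be small. Using (b), change the lengths of the steps by $O(\gamma)$ so that their sum becomes $v+\gamma\pi$. The points $u_a,u_*$ now refer to the new steps, while $\mu$ keeps its value. The affine functions

$$\ell_a(u)=\langle u-u_a,y_a\rangle-\gamma a/m$$

satisfy $\ell_{a+m}=\ell_a$ and $\ell_a(u+u_m)=\ell_a(u)-\gamma$. For $K>0$ and a positive integer $T$, put $n=Tm$. The block is the following list.

| point | value | vector |
|---|---|---|
| entry: $u_{a_i}+KJz/\lVert z\rVert^2$ | $-\gamma a_i/m+K/2$ | $z$ |
| $u_b$, for $a_i\le b\le n-2$ | $-\gamma b/m$ | $y_b$ |
| $u'=u_{n-2}-\frac12d_{n-2}$ | $-\gamma(n-1)/m$ | $y_{n-1}$ |
| exit: $u'-d_{n-1}=u_*+u_{n-m}$ | $-\gamma T-\mu/2$ | |

The values decrease strictly. To each point except the exit, attach the affine function which takes the listed value there and has the listed vector as its slope. These functions are the $\ell_a$ and

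$$\ell(u)=\langle u-u_{a_i},z\rangle-\gamma a_i/m-K/2.$$

**Claim 2.** *If $\gamma$ is small and $K$ is large, both independently of $T$, then each of these functions is at most the listed value at every point of the block. At the exit it is smaller by at least $\mu/4$.*

The inequality $\ell_a(u_b)\le-\gamma b/m$ is periodic in $a$ and $b$. It follows from (6) for $b\equiv a,a-1$, and from (7) otherwise. At $u'$ there is equality for $a\equiv-1$. For the other $a$, the inequality at $u'$ is strict when $\gamma=0$, by (7), so it persists. At the exit we use (8).

At the entry, (c) shows that $\ell_a$ exceeds its value at $u_{a_i}$ by at most $K/4$. Finally, $\langle v+\gamma\pi,z\rangle=\gamma$. So at all points after the entry, the difference between $\langle u,z\rangle$ and the listed value is bounded independently of $T$ and $K$. A large $K$ therefore gives the assertion for $\ell$. The claim is proved.

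By (10) and (d), we may also take $\gamma$ so small that

$$\langle v+\gamma\pi,y\rangle\le0,\qquad|\langle u_b-u_*,y\rangle|\le\mu/3\qquad(y\in S_{i+1},\ 0\le b\le m).\tag{11}$$

Divide all points and values by $T$. Each point now lies within $\gamma\|\pi\|+O(1/T)$ of the entry minus $\vartheta v$, for some $\vartheta\in[0,1]$. Here $\vartheta=0$ at the entry and $\vartheta=1$ at the exit. The values vary by $\gamma+O(1/T)$.

Choosing first $\gamma_i$ and then $T_i$, we make both quantities smaller than any prescribed $\varepsilon_i>0$. We choose these numbers successively, so that $\sum\varepsilon_l$ is as small as required below and

$$(1+\rho)\sum_{l>i}\varepsilon_l\le\frac{\mu_i}{4T_i},\qquad\text{where }\rho=\sup\Big\{\|y\|:y\in\bigcup_lS_l\Big\}.\tag{12}$$

Translate the points and values so that the exit of each block becomes the entry of the next, and so that the values tend to zero. This defines $\lambda^k$, $G_k$, $y^k$, $\vartheta_k$ and $i(k)$. Statement (i) follows from (6) and (c). Statement (iii) follows from $\sum\varepsilon_l<\infty$.

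Statement (ii) says that the affine function attached to $\lambda^k$ is at most $G_j$ at $\lambda^j$. Within a block this is Claim 2. For the remaining pairs, let $\lambda^*$ be the exit of block $i$ and $G^*$ its value.

Suppose that $i(k)=i$ and that $\lambda^j$ comes after $\lambda^*$. Since $\langle v_l,y^k\rangle\ge0$ for $l>i$,

$$\langle\lambda^j-\lambda^*,y^k\rangle+G^*-G_j\le(1+\rho)\sum_{l>i}\varepsilon_l.$$

By (12), this is absorbed by the gap $\mu_i/(4T_i)$ at the exit.

Now suppose that $i(k)=i+1$ and that $\lambda^j$ comes before $\lambda^*$. By Claim 2 it suffices to prove $\langle\lambda^j-\lambda^*,y^k\rangle\le G_j-G^*$. If $\lambda^j$ comes after the entry of block $i$, the left side is at most $\mu_i/(3T_i)$ by (11), while the right side is at least $\mu_i/(2T_i)$. Otherwise, (a) and (10) give

$$\langle\lambda^j-\lambda^*,y^k\rangle\le B_{i+1,i}+2\|y^k\|\sum_l\varepsilon_l.$$

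By (10) and (b), this is negative for every $i$ if $\sum\varepsilon_l$ is small enough. ∎

The next lemma supplies the norm. Its final step is the category argument of Fabian, Zajíček and Zizler [6].

**Lemma 4.** *Let $(X,|\cdot|)$ be a Hilbert space, and let $\{e^k\}\subset X$ and $\{\eta^k\}\subset X^*$ be bounded. Suppose that $0\le\langle\eta^j,e^k\rangle\le1=\langle\eta^k,e^k\rangle$ for all $j,k$, and that*

$$\langle\eta^{j_n},e^{k_n}\rangle\to1\ \Longrightarrow\ |e^{j_n}-e^{k_n}|+|\eta^{j_n}-\eta^{k_n}|\to0.\tag{13}$$

*Then $X$ has an equivalent uniformly convex and uniformly smooth norm for which $\|e^k\|=\|\eta^k\|_*=1$ for all $k$.*

**Proof.** Let $\Gamma$ be the set of pairs $\pm(e^k,\eta^k)$. By hypothesis there is a nondecreasing $\omega:[0,\infty)\to[0,1]$, positive on $(0,\infty)$, such that $1-\langle\eta,e'\rangle\ge\omega(|e-e'|)$ for all $(e,\eta),(e',\eta')\in\Gamma$.

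Put $\phi(t)=c\int_0^t\int_0^s\omega(\tau)\,d\tau\,ds$, with $c>0$ so small that $\phi\le\omega/2$ on $[0,2\sup|e^k|]$. As $\phi$ is increasing and strictly convex, $\phi(|\cdot|)$ is uniformly convex on bounded sets. Hence so is

$$F(x)=\sup_{(e,\eta)\in\Gamma}\big[\langle\eta,x\rangle+\phi(|x-e|)\big].$$

The function $F$ is even, coercive and Lipschitz on bounded sets. It satisfies $F(0)\le\frac12$, $F(e^k)=1$ and $F\ge|\langle\eta^k,\cdot\rangle|$. So $\{F\le1\}$ is the unit ball of an equivalent uniformly convex norm with the required values. The same construction in $X^*$ gives a uniformly smooth norm with these values.

Let $\mathcal P$ be the set of all norms with the required values which lie between $C^{-1}|\cdot|$ and $C|\cdot|$, where $C$ is large enough for $\mathcal P$ to contain the two norms just found. It is complete under uniform convergence on bounded sets.

The uniformly convex members of $\mathcal P$ form a $G_\delta$ set. They are dense: if $\|\cdot\|_1$ is one of them and $\|\cdot\|\in\mathcal P$, then $((1-t)\|\cdot\|^2+t\|\cdot\|_1^2)^{1/2}$ is another for $0<t<1$. By duality, the uniformly smooth members also form a dense $G_\delta$ set. Baire's theorem completes the proof. ∎

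**Proof that (iii) implies (i) in Theorem 1.** Suppose that $Y$ is not a Hilbert space. Let $S$ be the disjoint union of the $S_i$. In the Hilbert space $H^1(\mathbb R)^*\oplus\ell^2(S)\oplus\mathbb R\oplus\mathbb R$ put

$$\hat y=(\delta_{t_i},\ i^{-1}\mathbf 1_y,\ \sin t_i,\ 0)\quad(y\in S_i),\qquad\iota=(0,0,0,1),$$

where $\delta_t$ is evaluation at $t$. Let $X$ be the closed span of these vectors. For $x\in X$ with second component $(\alpha_y)$, define

$$Ax=\sum_i i\sum_{y\in S_i}\alpha_y\,y.$$

By (b), $A$ is nuclear. Also $A\hat y=y$ and $A\iota=0$.

Define $\varphi_l\in H^1(\mathbb R)$ by

$$\varphi_l=\Psi(t_l-\cdot)+\sum_{n\ge l}\int_{t_n}^{t_{n+1}}\big[B(t_n-\cdot)-B(s-\cdot)\big]\,ds.$$

Since $B\in H^2(\mathbb R)$, the $n$-th term has norm $O(n^{-2})$. Hence $\varphi_l-\Psi(t_l-\cdot)\to0$ in $H^1(\mathbb R)$, and therefore uniformly. Moreover, $(\varphi_l-\varphi_{l+1})(t_i)=B_{il}$.

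Let $\Phi_l$ be the restriction to $X$ of the functional $(\varphi_l,0,0,1)$. Evaluation at the vectors $\hat y$ and $\iota$, together with (a), shows that $\Phi_l-\Phi_{l+1}=A^*v_l$. Consequently the bounded sequence

$$\xi^k=(1-\vartheta_k)\Phi_{i(k)}+\vartheta_k\Phi_{i(k)+1}+A^*\chi^k$$

satisfies

$$\xi^j-\xi^k=A^*(\lambda^j-\lambda^k).\tag{14}$$

Write $\tau_k=t_{i(k)}$. Since $y^k\to0$ and $\{\chi^j\}$ is bounded,

$$\langle\xi^j,\hat y^k\rangle=\Psi(\tau_j-\tau_k)+o(1)\qquad\text{as }j,k\to\infty.\tag{15}$$

For a constant $\nu>0$ put

$$\nu_k=\nu+G_k+\tfrac12G_k^2,\qquad e^k=(1+G_k)\hat y^k+\beta_k\iota,\qquad\eta^k=\xi^k/\nu_k,$$

where $\beta_k$ is determined by $\langle\xi^k,e^k\rangle=\nu_k$. By (15), $\{\beta_k\}$ converges. By (14) and Lemma 3(ii),

$$\Delta_{jk}:=\nu_j-\langle\xi^j,e^k\rangle=\nu_j-\nu_k-(1+G_k)\langle\xi^j-\xi^k,\hat y^k\rangle\ge\tfrac12(G_j-G_k)^2.\tag{16}$$

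The numbers $\Delta_{jk}$ are bounded and do not depend on $\nu$. Taking $\nu\ge\sup\Delta_{jk}$ gives $0\le\langle\eta^j,e^k\rangle\le1$.

To verify (13), let $\Delta_{j_nk_n}\to0$. By (16), after passing to a subsequence, either $j_n=k_n$ or both indices tend to infinity. In the second case (15) gives $\Psi(0)-\Psi(\tau_{j_n}-\tau_{k_n})\to0$. The sign conditions on $B$ then force $\tau_{j_n}-\tau_{k_n}\to0$. The maps $t\mapsto\delta_t$, $t\mapsto\sin t$ and $t\mapsto\Psi(t-\cdot)$ are uniformly continuous, $i(k)^{-1}\to0$, and the sequences $G_k,\beta_k,\chi^k$ converge. So (13) holds.

Give $X$ the norm of Lemma 4 and put

$$x^k=(\nu_k/r)^{1/(r-1)}e^k.$$

Then $f'(x^k)=\xi^k$, and $Ax^k$ is a positive multiple of $y^k$. By (14) and Lemma 3(i), relations (2) hold with $h=0$ and $\theta=0$. Thus $\{x^k\}$ is the sequence generated by the projection method.

The third component of $x^k$ is $\sin\tau_k$ times a factor with a positive limit. Since $\tau_k$ runs through all the numbers $\log i$, this component does not converge. Hence $\{x^k\}$ does not converge weakly. ∎

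## 5 Applications

Theorem 1 also gives information about some data spaces which are not smooth.

**Corollary 1.** *Let $r>1$ and $Y=L^q[0,1]$, $1\le q\le\infty$. The projection method converges strongly for all uniformly convex and smooth $X$ and all consistent equations with data in $Y$ if and only if $q=2$. For $q\ne2$, and also for $Y=C[0,1]$, it can fail to converge weakly, with $A$ nuclear and $X$ a uniformly convex and uniformly smooth renorming of $\ell^2$, whichever norming functionals are chosen.*

**Proof.** The case $1<q<\infty$ is Theorem 1. Each of $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ contains an isometric copy $Y_0$ of $\ell^{3/2}$; see [1]. Take the example of Section 4 with values in $Y_0$. Since $Y_0$ is smooth, all norming functionals of a nonzero residual have the same restriction to $Y_0$. They therefore define the same half space (1). ∎

We now return to the setting of [4]. Let $\Omega$ be a complete probability space, and let $K:\Omega\to X^*$ and $h:\Omega\to\mathbb R$ be Bochner integrable. Suppose that

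$$\langle K(\omega),x\rangle=h(\omega)\quad\text{a.e.}\tag{17}$$

has a solution. The algorithm of [4, Theorem 3] is the projection method for $(Ax)(\omega)=\langle K(\omega),x\rangle$, with $Y=L^1(\Omega)$ and $\zeta^k=\operatorname{sign}y^k$.

**Corollary 2.** *Let $r\in(1,\infty)$.*

*(i) If $X$ is a closed subspace of an $L^p$ space, $1<p<\infty$, this algorithm converges strongly to the Bregman projection of $x^0$ onto the solution set of (17).*

*(ii) There are a uniformly convex and uniformly smooth space $X$ isomorphic to $\ell^2$, a Bochner integrable $K:[0,1]\to X^*$ and a point $x^0$ for which the algorithm, with $h=0$, does not converge weakly.*

**Proof.** (i) We verify condition (ii) of Theorem 2. For unit vectors $u,u'$ and $s,t\ge0$,

$$D_f(su,tu')=\big[s^r-rst^{r-1}+(r-1)t^r\big]+rst^{r-1}\big(1-\langle Ju',u\rangle\big).\tag{18}$$

For any $p>1$, the Bregman distance of $|\cdot|^p$ on $\mathbb R$ is comparable to its reverse. Indeed, both are homogeneous, are positive off the diagonal, and vanish exactly to second order at nonzero points of the diagonal. Integration gives

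$$1-\langle Ju',u\rangle\le C_p\big(1-\langle Ju,u'\rangle\big)$$

in $L^p$. Thus, if $\frac12\le s/t\le2$, each term of (18) is comparable to the term obtained by exchanging the arguments. Otherwise both Bregman distances are comparable to $\max(s,t)^r$.

(ii) Take the operator of Corollary 1 for $q=1$. Write $Ax=\sum_n\langle\alpha_n,x\rangle y_n$ with $\sum\|\alpha_n\|\|y_n\|_1<\infty$. Then $K(\omega)=\sum_ny_n(\omega)\alpha_n$ is Bochner integrable and represents $A$. ∎

**Remarks.** (i) Corollary 2(i) proves the strong convergence suggested by the experiments in [4], without any weak continuity of the duality mapping. Corollary 2(ii) shows that uniform convexity and smoothness of $X$ alone do not even guarantee weak convergence.

(ii) Theorem 2 gives two modifications of the algorithm which converge strongly in every uniformly convex and smooth $X$. One can use any $\theta\in(0,1)$ in (1). Alternatively, when $\|K(\cdot)\|$ is square integrable, one can replace the sign of the residual by the residual itself.

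(iii) The construction gives no estimate of power type for the moduli of $X$. We do not know whether Theorem 1 remains true for all infinite dimensional data spaces, without uniform smoothness.
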